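# The Logarithmic Price of Privacy in Combinatorial Prediction Markets with Fees

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction market can be differentially private and have bounded loss if every trade pays a small fee. The best published general bound on the subsidy is proportional to the number $d$ of securities, which can be exponential in a combinatorial market. We show that the worst-case dependence is logarithmic.

We consider bounded payoffs, trades of at most one share, privacy for each single trade with $\epsilon\le1$, and expected loss over an unlimited horizon. Suppose that some market maker has loss $B$ and *spread* $\alpha$, meaning that it charges at most $\alpha$ above its posted prices. We prove that there is then an $\epsilon$-differentially private market maker with arbitrage-free prices, spread $O(L\alpha)$, and loss $O(L^2B\log(2d)/\epsilon)$, where $L=\log(2+B/\alpha)$. With $N$ outcomes and any spread $\alpha\le1$, we obtain loss $\tilde O(\log N\log(2d)/(\alpha\epsilon))$. Under $(\epsilon,\delta)$-privacy, the factor $\log(2d)$ can be replaced by $\sqrt{\log(2d)\log(1/\delta)}$.

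We also construct markets on which every private market maker needs these subsidies, up to powers of $\log(\log N/\alpha)$ and, for small $\delta$, the factor $\sqrt{\log(1/\delta)}$. Our purely private mechanism is not computationally efficient. Our prices need not track those of a noiseless market, and we show that such tracking can require liquidity polynomial in $d$.

## 1 Introduction

A prediction market pays people to move prices, and a price movement shows what the last trader did. An employee who knows that her project is in trouble may therefore stay out of her company's market. Cummings, Pennock, and Vaughan (2016) proposed differential privacy as a remedy and found an obstacle: traders can bet against the noise that hides the trades. For a single security, they proved that a fee-free cost-function market maker with trade-independent noise cannot have both bounded loss and a constant privacy parameter. They asked whether a modest fee could repair this.

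Frongillo and Waggoner (2018) showed that it can. They start from a cost function on $d$ securities with price sensitivity 1 and worst-case loss $B_1$. With a fee of $\alpha$ per trade, their private market needs a subsidy of $B_1d/(\alpha\epsilon)$, up to logarithmic factors. The corresponding public market needs $B_1/\alpha$.

The factor $d$ excludes a principal use of automated market makers. Hanson (2003) introduced the logarithmic market scoring rule (LMSR) to support bets on combinations of events. A market on all conjunctions of $n$ events and their negations has $3^n$ securities, yet the LMSR runs it with a subsidy linear in $n$. The known private subsidy for this market is exponential in $n$.

We show that privacy multiplies the subsidy by only about $(\log d)/\epsilon$. This holds for any $d$ bounded securities over any outcome space, and the comparison is with any market maker, whether or not it uses a cost function. The general statement loses further factors logarithmic in $B/\alpha$, in both the subsidy and the spread (Theorem 1). For smooth cost functions, these factors can all be moved into the subsidy (Theorem 2).

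We then prove that the dependence on $d$ cannot be improved in the worst case (Theorem 3). The lower bounds assume nothing about how prices or noise are generated. The table summarizes the results for $N$ outcomes and spread $\alpha$. Throughout, $\tilde O$ and $\tilde\Omega$ hide only powers of $\log((2+\log N)/\alpha)$.

| Privacy | Subsidy that suffices | Subsidy needed on some markets |
|---|---|---|
| None (LMSR) | $\ln N/\alpha$ | |
| $\epsilon$, Frongillo and Waggoner | $d\log N/(\alpha\epsilon)$, up to logarithms | |
| $\epsilon$, this paper | $\tilde O\big(\log N\log d/(\alpha\epsilon)\big)$ | $\tilde\Omega\big(\log N\log d/(\alpha\epsilon)\big)$ |
| $(\epsilon,\delta)$, this paper | $\tilde O\big(\log N\sqrt{\log d\log(1/\delta)}/(\alpha\epsilon)\big)$ | $\tilde\Omega\big(\log N\sqrt{\log d}/(\alpha\epsilon)\big)$, for small $\delta$ |

For the market on conjunctions, the subsidy under pure privacy falls to $\tilde O(n^2/(\alpha\epsilon))$.

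Our market maker periodically replaces a block of real trades by a private synthetic bundle. The blocks can be far too short for this bundle to be accurate in every outcome. We require only that the error be cheap to buy and sell at the current market state. The error is then deposited in a hidden copy of the market, which is frozen so that nobody can trade against it. Hidden copies are later merged, and convexity ensures that merging costs nothing.

We give up one guarantee of Frongillo and Waggoner: their prices stay close to the noiseless prices generated by the same trades. Proposition 1 shows that tracking a fixed LMSR in this way can require liquidity $\Omega(\sqrt d)$. Our prices are informative in a different sense. When traders agree on a belief, the average error of the worst-priced security falls to the order of the spread (Section 3.1).

The closest earlier work consists of the two papers above and the private market of Waggoner, Frongillo, and Abernethy (2015), on which Frongillo and Waggoner build. Nakamura (2026) computes the subsidy caused by specific kinds of noise in market microstructure models. Market making is also a form of online learning. Private algorithms that publish a full weight vector, such as those of Agarwal and Singh (2017), pay polynomially in the dimension. Algorithms that publish one sampled expert (Asi et al., 2023) face an adversary who moves before seeing the sample, whereas a trader sees the price first. Li, Wang, and Ye (2025) feed sanitized batches to a non-private learner. Their proper learner has regret of order $T^{3/4}$, which corresponds to a subsidy of order $\alpha^{-3}$.

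Several of our tools come from elsewhere. The dyadic schedule is that of Dwork et al. (2010) and Chan, Shi, and Song (2011). Changing liquidity and combining market makers are studied by Abernethy et al. (2014) and Bhaskara et al. (2023). Lemma 2 is an instance of the Burkholder method (Foster, Rakhlin, and Sridharan, 2018). Our synthetic bundles descend from those of Blum, Ligett, and Roth (2013) and Hardt, Ligett, and McSherry (2012). A special case of Lemma 5 recovers the square-root rate for offline query release under pure privacy, which was first proved by Fitzsimons (2026); see also Zou (2026). We give a different argument because we need the result for general convex penalties. Our hard markets adapt the product constructions of Bun, Ullman, and Vadhan (2014).

## 2 Background on Differential Privacy

Distributions $P$ and $Q$ are *$(\epsilon,\delta)$-close* if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for every event $S$. Since traders react to prices, we use an adaptive form of differential privacy (Dwork et al., 2006), in the spirit of Jain et al. (2023).

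Consider an algorithm that, in each round, publishes a message and then receives an input. A *deterministic strategy* specifies, for each round, a map from the messages published so far to an input. Two strategies are *neighbors* if their maps differ in only one round.

**Definition 1 (Privacy).** The algorithm is *$(\epsilon,\delta)$-differentially private* if, for all neighboring strategies and all $T$, the two distributions of the first $T$ messages are $(\epsilon,\delta)$-close. When $\delta=0$, it is *$\epsilon$-differentially private*.

Restricting to constant maps gives the stream definition of Cummings, Pennock, and Vaughan, with an $\epsilon$ that does not grow over time.

For $\delta>0$ we use the moments $M_\lambda(P,Q)=\mathbb E_{y\sim P}[(P(y)/Q(y))^\lambda]$ with $\lambda\ge1$. We need three standard facts (see Bun and Steinke, 2016).

- **(M1)** For a sequence of adaptive draws, uniform bounds on the conditional moments multiply.
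- **(M2)** If $|\ln(P/Q)|\le u$ everywhere, then $M_\lambda(P,Q)\le e^{\lambda(\lambda+1)u^2/2}\le e^{\lambda^2u^2}$.
- **(M3)** If $\lambda=2\ln(1/\delta)/\epsilon$ and both $M_\lambda(P,Q)$ and $M_\lambda(Q,P)$ are at most $1/\delta$, then $P$ and $Q$ are $(\epsilon,\delta)$-close. This follows from Markov's inequality.

## 3 Private Market Makers for Arbitrary Securities

### 3.1 Standard market makers

There are $d$ securities and an arbitrary set $\Omega$ of outcomes. In outcome $\omega$, the securities pay $\rho(\omega)\in[-1,1]^d$. Let $\mathcal P$ be the closed convex hull of the payoff vectors, and let
$$\sigma(q)=\sup_\omega\langle q,\rho(\omega)\rangle$$
be the worst-case payout on a bundle $q$. We write $V$ for the set of $2d$ signed standard basis vectors, and set $\Lambda=\ln(4d)$.

**Definition 2 (Market maker).** In round $t$, a possibly randomized market maker publishes prices $p_t\in[-1,1]^d$ and a payment rule $c_t$. A trader then chooses a bundle $x_t$ with $\|x_t\|_1\le1$ and pays $c_t(x_t)$.

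- The market maker has *spread* $\alpha>0$ if $\langle p_t,x\rangle\le c_t(x)\le\langle p_t,x\rangle+\alpha$ whenever $\|x\|_1\le1$.
- It has *loss* $B$ if, for every strategy, every $T\ge0$, and every $\omega$,
$$\mathbb E\sum_{t\le T}\big(\langle x_t,\rho(\omega)\rangle-c_t(x_t)\big)\le B.$$
- It is *arbitrage-free* if $p_t\in\mathcal P$ always.

The spread includes both fees and slippage. Privacy refers to the entire published sequence $(p_t,c_t)$, so observers see the price of every security.

Small spread and bounded loss force prices to be informative. Suppose that traders share a belief with expected payoffs $u\in\mathcal P$, and that each does at least as well as her best trade in $V$. Trader $t$ then expects to earn at least $\|u-p_t\|_\infty-\alpha$. The loss bound extends from payoff vectors to $u$ by linearity, so
$$\frac1T\sum_{t\le T}\mathbb E\|p_t-u\|_\infty\le\alpha+\frac BT .$$

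**Definition 3 (Cost function).** A convex function $f:\mathbb R^d\to\mathbb R$ has *width* $a$ if
$$f(q+x)+f(q-x)-2f(q)\le a\qquad\text{for all $q$ and all $\|x\|_1\le1$}.$$
An *$(a,B)$-cost function* is a convex function $C$ of width $a$ with $\sigma\le C\le\sigma+B$.

The width bounds the gap between the ask and the bid for a unit bundle. Because $C-\sigma$ is bounded, every subgradient of $C$ lies in $\mathcal P$.

Call $C$ *$a$-smooth* if $\|\nabla C(q)-\nabla C(q')\|_\infty\le a\|q-q'\|_1$. This implies width $a$. An $a$-smooth cost function in the sense of Abernethy, Chen, and Vaughan (2013), with worst-case loss $B$, is an $(a,B)$-cost function once we shift it so that $C(0)=B$. For example, with $N$ outcomes the LMSR
$$C(q)=\frac1a\ln\sum_\omega e^{a\langle q,\rho(\omega)\rangle}\tag{1}$$
is $a$-smooth with $B=(\ln N)/a$. Its *liquidity* is $1/a$.

We record two preliminary lemmas, proved in the appendix. The second lets us pass from any market maker to a cost function.

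**Lemma 1.** *Let $f$ be convex with width $a$, and let $g\in\partial f(q)$. Then $f(q+x)-f(q)-\langle g,x\rangle$ is at most $a\|x\|_1$ if $\|x\|_1\le1$, and at most $ak^2$ if $\|x\|_1\le k$ for an integer $k$.*

**Lemma 2.** *If some market maker has spread $\alpha$ and loss $B$, then a $(2\alpha,B)$-cost function exists.*

### 3.2 Adding privacy

Our main result applies to every market maker.

**Theorem 1.** *Suppose that some market maker has spread $\alpha$ and loss $B$. Let $L$ be the least positive integer with $2^L\alpha\ge B$. For every $\epsilon>0$, the same securities admit an arbitrage-free, $\epsilon$-differentially private market maker with spread $54L\alpha$ and loss*
$$(L+3)\left\lceil\frac{12L\ln(4d)}{\epsilon}\right\rceil B.$$

A smooth cost function can be rescaled to meet any target spread. The hypothesis below is implied by the price sensitivity normalization of Frongillo and Waggoner, who measure price changes in the larger $\ell_1$ norm.

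**Theorem 2.** *Let $C_1$ be a $1$-smooth $(1,B_1)$-cost function. Let $\alpha,\epsilon\in(0,1]$ and $\delta\in(0,1/e]$. For some $L=O(\log((2+B_1)/\alpha))$, there are arbitrage-free market makers with spread $\alpha$ and each of the following guarantees.*

*(a) $\epsilon$-differential privacy, with loss*
$$O\!\left(\frac{L^3B_1\log(2d)}{\alpha\epsilon}\right).$$

*(b) $(\epsilon,\delta)$-differential privacy, with loss*
$$O\!\left(\frac{L^{5/2}B_1\log(2d)\log(1/\delta)}{\alpha\epsilon}\right).$$
*Each price update solves one convex program in $2d$ variables and samples from its solution.*

*(c) If $C_1$ is the LMSR on $N$ outcomes, $(\epsilon,\delta)$-differential privacy, with loss*
$$O\!\left(\frac{L^{5/2}\log N\sqrt{\log(2d)\log(1/\delta)}}{\alpha\epsilon}\right).$$
*Each price update draws $O(L^2\log(2d)/\alpha^2)$ outcomes from LMSR distributions.*

Without smoothness, a constant-factor increase in spread is still possible at a larger subsidy. The proof is in the appendix.

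**Corollary 1.** *Let $\alpha,\epsilon\in(0,1]$. If some market maker has spread $\alpha$ and loss $B$, then some arbitrage-free, $\epsilon$-differentially private market maker has spread $5\alpha$ and loss $O(L^3B\log^2(2d)/(\alpha^2\epsilon))$, where $L=\log((2+B\log(2d))/\alpha)$.*

A direct approach to these results would collect $h$ trades, replace them with a private bundle that has nearly the same payoff in every outcome, and update prices using that bundle. Delaying updates by $h$ rounds multiplies the subsidy by $h$. But uniform accuracy can require $h$ to grow like $\log N/\alpha^2$, so this approach pays for $\log N$ twice and has the wrong dependence on $\alpha$.

We use much shorter batches and a weaker notion of accuracy. For a market state $s$, define
$$\phi_s(e)=C(s+e)+C(s-e)-2C(s).$$
This is the ask minus the bid for the bundle $e$ at state $s$. It is convex and nonnegative, vanishes at $0$, and has width $2a$.

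**Definition 4 (Rounding procedure).** A *rounding procedure* for an $(a,B)$-cost function takes a public state $s$, a public integer $m\ge1$, and a secret bundle $X$ with $\|X\|_1\le m$. It returns a random bundle $Y$ with $\mathbb E\,\phi_s(X-Y)\le24am$.

We first show that any rounding procedure gives bounded loss, and then construct private ones.

### 3.3 The reserve market maker

Fix integers $h,L\ge1$ with $2^{L-1}a\ge B$, and group the rounds into batches of $h$. For $n\ge1$, let $j(n)$ be the largest $j\le L-1$ such that $2^j$ divides $n$. The *block* of batches ending at $n$ is
$$I_n=\{n-2^{j(n)}+1,\dots,n\}.$$
Its *level* is $j(n)$, and it is *full* if its level is $L-1$. Blocks of one level are disjoint, so each batch belongs to at most $L$ blocks.

Let $\mathcal D_n$ index the inclusion-maximal blocks among $I_1,\dots,I_n$. They partition $\{1,\dots,n\}$ into full blocks and at most one block of each lower level. Define
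$$b_n=L+3-\#\{k\in\mathcal D_n:I_k\text{ is not full}\}.$$
Thus $b_0=L+3$ and $b_n\ge4$ for all $n$.

> **Algorithm 1: Reserve market maker**
>
> Set $s_0=0$. For each batch $n=1,2,\dots$:
>
> 1. For $h$ rounds, post the subgradient of $C$ at $s_{n-1}$ with least Euclidean norm, and charge $C(s_{n-1}+x)-C(s_{n-1})+26La$ for bundle $x$. Let $\xi_n$ be the average of these $h$ trades.
> 2. Let $X_n=\sum_{i\in I_n}\xi_i$. Run the rounding procedure on $(s_{n-1},|I_n|,X_n)$ to obtain $Y_n$.
> 3. Set $s_n=\frac1{b_n}\sum_{k\in\mathcal D_n}(Y_k-s_{k-1})$.

Traders face the original cost function at a noisy state, plus a flat fee, and they receive exactly the bundles they request. The market maker is arbitrage-free, and by Lemma 1 its spread is $27La$.

To interpret the update, imagine that the operator owns several copies of the market. Of these, $b_n$ are public and sit at state $s_n$. When a block is rounded, one public copy absorbs the rounding error and becomes a hidden *reserve*. It stays frozen until its block is absorbed into a larger one, and then rejoins the public pool. The reserve of a full block never returns. Fee revenue replaces it with a new copy at state $0$.

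**Lemma 3.** *Algorithm 1 has loss $(L+3)hB$. This remains true if the traders stop at a bounded stopping time and the outcome is chosen afterward.*

*Proof.* Let $e_k=X_k-Y_k$, and let $z_k=s_{k-1}+e_k$ be the state of reserve $k$. Since the blocks indexed by $\mathcal D_n$ partition the first $n$ batches, step 3 gives
$$b_ns_n+\sum_{k\in\mathcal D_n}z_k=\xi_1+\dots+\xi_n.\tag{2}$$
We track the potential
$$\Phi_n=b_nC(s_n)+\sum_{k\in\mathcal D_n}C(z_k),$$
which starts at $\Phi_0=(L+3)C(0)\le(L+3)B$.

Fix $n$. Write $s=s_{n-1}$ and $\mathcal M=\mathcal D_{n-1}\setminus\mathcal D_n$. Let $\chi=1$ if $I_n$ is full and $\chi=0$ otherwise. No block indexed by $\mathcal M$ is full, so
$$b_n=b_{n-1}+|\mathcal M|-1+\chi.$$
Subtracting consecutive instances of (2) gives
$$b_ns_n=(b_{n-1}-3)\,s+(s+\xi_n)+(s-e_n)+\sum_{k\in\mathcal M}z_k+\chi\cdot0.$$
The weights on the right are nonnegative and sum to $b_n$. By convexity,
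$$b_nC(s_n)\le(b_{n-1}-3)C(s)+C(s+\xi_n)+C(s-e_n)+\sum_{k\in\mathcal M}C(z_k)+\chi B.$$
The new reserve contributes $C(s+e_n)$ to $\Phi_n$, and the reserves in $\mathcal M$ drop out. Let $p$ be the price vector during batch $n$. Using Lemma 1,
$$\begin{aligned}\Phi_n-\Phi_{n-1}&\le C(s+\xi_n)-C(s)+\phi_s(e_n)+\chi B\\&\le\langle p,\xi_n\rangle+a+\phi_s(e_n)+\chi B.\end{aligned}\tag{3}$$
At most $n/2^{L-1}$ of the first $n$ blocks are full, so the terms $\chi B$ total at most $an$.

Now write $T=nh+r$ with $0\le r<h$, and let $\xi$ be the sum of the last $r$ trades divided by $h$. By (2),
$$\frac1h\sum_{t\le T}x_t=(b_n-1)s_n+(s_n+\xi)+\sum_{k\in\mathcal D_n}z_k.$$
Since $\sigma$ is sublinear and $\sigma\le C$, the value of $\sigma$ on this vector is at most $\Phi_n+C(s_n+\xi)-C(s_n)$. Applying Lemma 1 to the last difference and summing (3), we obtain on every sample path
$$\sigma\Big(\sum_{t\le T}x_t\Big)-\sum_{t\le T}\langle p_t,x_t\rangle\le(L+3)hB+2aT+h\sum_{k\le n}\phi_{s_{k-1}}(e_k).$$

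Whether batch $k$ is completed is decided before $Y_k$ is drawn. Given everything before that draw, $\phi_{s_{k-1}}(e_k)$ has expectation at most $24a|I_k|$. Also $\sum_{k\le n}|I_k|\le Ln$. The right side therefore has expectation at most $(L+3)hB+26La\,\mathbb E[T]$. Each trader pays at least $\langle p_t,x_t\rangle+26La$, which proves the lemma. ∎

Privacy reduces to that of $L$ calls to the rounding procedure, however long the market runs.

**Lemma 4.** *Fix two strategies that differ only in round $t$, and fix common values of $Y_1,\dots,Y_{n-1}$. Under the two strategies, call $n$ has the same public inputs. Its secret inputs are equal unless $I_n$ contains the batch of round $t$. This exception holds for at most $L$ values of $n$, and then the secret inputs differ by at most $2/h$ in $\ell_1$ norm.*

*Proof.* The values $Y_1,\dots,Y_{n-1}$ determine everything published through batch $n$. Hence the two strategies make the same trades except in round $t$, where their trades differ by at most $2$. That round enters one batch average, with weight $1/h$, and the batch lies in at most $L$ blocks. ∎

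### 3.4 Private rounding

We would like to sample an integer bundle $y$ by the exponential mechanism (McSherry and Talwar, 2007), favoring small values of both $\|y\|_1$ and $\phi_s(X-y)/a$. The difficulty is that the second term can have sensitivity of order $1/a$.

We cap its slope, in the manner of the Lipschitz extensions used by Kasiviswanathan et al. (2013). Privacy is then immediate. The cap does little harm, because wherever it is active there is a neighboring bundle with much greater probability.

**Lemma 5.** *Let $\phi:\mathbb R^d\to[0,\infty)$ be convex with width $w>0$ and $\phi(0)=0$. There are distributions $P_X$ on $\mathbb Z^d$, for $X\in\mathbb R^d$, such that for all $X$, $X'$, and $y$,*
$$\left|\ln\frac{P_X(y)}{P_{X'}(y)}\right|\le6\Lambda\|X-X'\|_1
\qquad\text{and}\qquad
\mathbb E_{Y\sim P_X}\,\phi(X-Y)\le w(3\|X\|_1+9).$$

*Proof.* Define
$$\psi(e)=\min_{u\in\mathbb R^d}\{\phi(e-u)+3w\|u\|_1\}.$$
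The minimum exists because $\phi$ is continuous and nonnegative. The function $\psi$ is convex and $3w$-Lipschitz in $\ell_1$ norm, and $0\le\psi\le\phi$. It also has width $w$, as we see by using the minimizer for $e$ at both $e+x$ and $e-x$. Let
$$P_X(y)=\frac1{Z_X}\,(4d)^{-\|y\|_1-\psi(X-y)/w},$$
where $Z_X$ normalizes the distribution. Changing $X$ to $X'$ changes the logarithm of every weight, and hence $\ln Z_X$, by at most $3\Lambda\|X-X'\|_1$. This proves the first inequality.

We next bound the expectation of $\psi$. At most $(2d)^k$ integer vectors have norm $k$, so
$$Z=\sum_y(4d)^{-\|y\|_1}\le2.$$
The term $y=0$ shows that $Z_X\ge(4d)^{-3\|X\|_1}$. Let $Q(y)=(4d)^{-\|y\|_1}/Z$. Then
$$0\le\mathrm{KL}(P_X\|Q)=\ln\frac Z{Z_X}-\frac\Lambda w\,\mathbb E\,\psi(X-Y),$$
and therefore
$$\mathbb E\,\psi(X-Y)\le w(3\|X\|_1+1).\tag{4}$$

It remains to compare $\phi$ with $\psi$. Call $y$ *settled* if
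$$\psi(X-y-v)>\psi(X-y)-2w\qquad\text{for all }v\in V.$$
From an unsettled $y$, move to $y+v$ for the first $v$ that violates this condition, and repeat. Since $\psi\ge0$, the process reaches a settled point $y^*$ after some finite number $\nu(y)$ of moves.

Each move raises $\|y\|_1$ by at most $1$ and lowers $\psi/w$ by at least $2$, so it multiplies the probability by at least $4d$. At most $(2d)^k$ starting points reach a given point in $k$ moves. Consequently,
$$\Pr[\nu(Y)=k]\le(2d)^k(4d)^{-k}=2^{-k}.\tag{5}$$

Let $e^*=X-y^*$ and $g\in\partial\psi(e^*)$. For $v\in V$, Lemma 1 gives $\psi(e^*-v)\le\psi(e^*)-\langle g,v\rangle+w$. Since $y^*$ is settled, it follows that $\|g\|_\infty<3w$. If $u$ attains the minimum defining $\psi(e^*)$, then
$$\psi(e^*)\ge\psi(e^*-u)+3w\|u\|_1\ge\psi(e^*)-\langle g,u\rangle+3w\|u\|_1,$$
which forces $u=0$. Thus $\phi(e^*)=\psi(e^*)$. Since $\phi\ge\psi$ everywhere, $g$ is also a subgradient of $\phi$ at $e^*$.

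Write $\nu=\nu(y)$. We have $\|y-y^*\|_1\le\nu$ and $\psi(e^*)\le\psi(X-y)-2w\nu$. Lemma 1, now applied to $\phi$, yields
$$\phi(X-y)\le\psi(e^*)+3w\nu+w\nu^2\le\psi(X-y)+w(\nu+\nu^2).$$
By (5), $\mathbb E[\nu+\nu^2]\le\sum_k(k+k^2)2^{-k}=8$. Combining this with (4) completes the proof. ∎

Taking $\phi=\phi_s$ and $w=2a$ gives a rounding procedure, since $2a(3m+9)\le24am$. The main theorem follows.

*Proof of Theorem 1.* Lemma 2 supplies an $(a,B)$-cost function with $a=2\alpha$, and $2^{L-1}a\ge B$. Run Algorithm 1 with the procedure of Lemma 5 and $h=\lceil12L\Lambda/\epsilon\rceil$. The spread is $27La=54L\alpha$, and Lemma 3 bounds the loss. By Lemmas 4 and 5, neighboring strategies assign any finite sequence $Y_1,Y_2,\dots$ probabilities whose ratio is at most $\exp(L\cdot6\Lambda\cdot2/h)\le e^\epsilon$. Everything published is a function of this sequence. ∎

For approximate privacy we use two other procedures, analyzed in the appendix. In both lemmas, $M_\lambda$ compares all the random draws of one call on two secret inputs at $\ell_1$ distance at most $2/h$.

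**Lemma 6.** *Every $a$-smooth cost function has a rounding procedure that solves one convex program in $2d$ variables and draws $m$ samples from the solution. It satisfies $M_\lambda\le\exp(6\lambda^2\Lambda/h^2)$ whenever $\lambda\ge1$ and $h\ge8\lambda\Lambda$.*

**Lemma 7.** *For $a\le1$, the LMSR (1) has a rounding procedure that draws $2\lceil\Lambda/a^2\rceil$ outcomes from LMSR distributions. It satisfies $M_\lambda\le\exp(64\lambda^2\Lambda/h^2)$ for all $\lambda\ge1$.*

*Proof of Theorem 2.* Let $L$ be the least positive integer with $2^{L-1}\ge B_1(27L/\alpha)^2$, and let $a=\alpha/(27L)$. Then $C(q)=C_1(aq)/a$ is an $a$-smooth $(a,B_1/a)$-cost function, and $2^{L-1}a\ge B_1/a$. Algorithm 1 has spread $\alpha$ and loss
$$27L(L+3)\,hB_1/\alpha.$$
For (a), take $h=\lceil12L\Lambda/\epsilon\rceil$ as before. For (b) and (c), use Lemmas 6 and 7 with, respectively,
$$h=\left\lceil\frac{16\sqrt L\,\Lambda\ln(1/\delta)}\epsilon\right\rceil
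\qquad\text{and}\qquad
h=\left\lceil\frac{16\sqrt{L\Lambda\ln(1/\delta)}}\epsilon\right\rceil.$$
Set $\lambda=2\ln(1/\delta)/\epsilon$. The first choice satisfies $h\ge8\lambda\Lambda$. In both cases, Lemma 4 and (M1) bound the moment of the whole sequence of draws by $\exp(64L\lambda^2\Lambda/h^2)\le1/\delta$. Privacy follows from (M3). ∎

## 4 Limits of Privacy in Combinatorial Markets

### 4.1 Lower bounds on the subsidy

The next theorem applies to every market maker in Definition 2, including those whose prices admit arbitrage.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $0<\alpha\le1/24$ and $0<\epsilon\le1$. Let $r\ge144$ and $g$ be integers with $\log_2r\le g\le\alpha^22^r$. There is a market with payoffs $\pm1$ and*
$$r\le\log_2d\le2r,\qquad g\le\log_2N\le2g\log_2(1/\alpha),$$
*on which every market maker with spread $\alpha$ and loss $B$ satisfies the following.*

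*(a) If it is $\epsilon$-differentially private, then $B\ge c\,gr/(\alpha\epsilon)$.*

*(b) If it is $(\epsilon,\delta)$-differentially private with $\delta\le\epsilon\alpha^2/(g\sqrt r)$, then $B\ge c\,g\sqrt r/(\alpha\epsilon)$.*

These bounds give the last column of the table in Section 1. The non-private LMSR has spread $\alpha$ and loss $(\ln N)/\alpha$ on the same markets. Privacy therefore multiplies the optimal subsidy there by at least a constant times $\log d/(\epsilon\log(1/\alpha))$ in case (a), and $\sqrt{\log d}/(\epsilon\log(1/\alpha))$ in case (b).

The idea is to divide the traders into many small groups, each of which knows of some valuable securities. Every trader buys such a security and finances the purchase by selling the security with the highest posted price. The market maker loses money unless that top-priced security is also valuable. But each group is too small for a private algorithm to identify its valuable securities.

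*Proof.* Let $n$ be the largest power of two with $n\le(24\alpha)^{-2}$. Set $\gamma=n^{-1/2}\ge24\alpha$ and $k=gn$. Let $W\subseteq\{\pm1\}^k$ consist of all concatenations of $g$ vectors, each a row of a fixed $n\times n$ Hadamard matrix or its negative.

The convex hull of $W$ contains $[-\gamma,\gamma]^k$. Indeed, the coefficients of any $u\in[-\gamma,\gamma]^n$ in the Hadamard basis have $\ell_2$ norm at most $\gamma$, and hence $\ell_1$ norm at most $1$. The same holds in each of the $g$ parts.

The outcomes are pairs $(j,w)\in[r]\times W$. The securities are pairs $(i,z)\in[k]\times\{\pm1\}^r$, and security $(i,z)$ pays $z_jw_i$. Thus $d=k2^r$ and $N=r(2n)^g$, which satisfy the stated bounds.

Given $\mu_1,\dots,\mu_k\in[-1,1]^r$, draw an outcome by choosing $j$ uniformly and then choosing $w$ with $\mathbb E[w_i\mid j]=\gamma\mu_{ij}$ for all $i$. Security $(i,z)$ then has expected payoff $\gamma\langle z,\mu_i\rangle/r$.

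Run the market for $k\ell$ rounds, with a set $R_i$ of $\ell$ rounds assigned to each $i\in[k]$. For each $t\in R_i$, independently draw $z_t\in\{\pm1\}^r$ with independent coordinates and mean $\mu_i$. Trader $t$ buys half a share of $(i,z_t)$ and sells half a share of the highest-priced security $(\hat\imath_t,\hat z_t)$, with ties broken in a fixed order. Since $\langle p_t,x_t\rangle\le0$, she pays at most $\alpha$.

The entries $\mu_{ij}$ will be independent and identically distributed. Write
$$\theta=\mathbb E[\mu_{ij}^2],\qquad\kappa_t=\frac1r\,\mathbb E\langle\hat z_t,\mu_{\hat\imath_t}\rangle.$$
Trader $t$ has expected profit at least $\gamma(\theta-\kappa_t)/2-\alpha$. This is at least $\alpha$ provided that
$$\theta-\kappa_t\ge1/6.\tag{6}$$
The loss bound holds for every fixed choice of the vectors $z_t$ and the outcome, so it holds on average. If (6) holds in every round, we conclude that
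$$B\ge\alpha k\ell\ge\frac{g\ell}{1152\,\alpha}.\tag{7}$$

*Part (a).* We use a packing argument (Hardt and Talwar, 2010). Let the $\mu_{ij}$ be uniform signs, so that $\theta=1$ and $z_t=\mu_i$ for $t\in R_i$. Take $\ell=\lfloor r/(16\epsilon)\rfloor\ge r/(32\epsilon)$.

Fix $t$ and $i$. Consider a second run in which group $i$ uses an independent copy of $\mu_i$. In that run, $(\hat\imath_t,\hat z_t)$ has its original distribution but is independent of $\mu_i$. The two strategies differ in at most $\ell$ rounds. Applying privacy $\ell$ times and then Hoeffding's inequality gives
$$\Pr\big[\hat\imath_t=i,\ \langle\hat z_t,\mu_i\rangle\ge r/2\big]\le e^{\epsilon\ell}e^{-r/8}\Pr[\hat\imath_t=i].$$
Summing over $i$, we get $\kappa_t\le1/2+e^{-r/16}\le5/6$. Hence (6) holds, and (7) proves (a).

*Part (b).* We use a fingerprinting identity of the kind in Dwork et al. (2015). Let the $\mu_{ij}$ be uniform on $[-1,1]$, so that $\theta=1/3$. Take $\ell=\lfloor\sqrt r/(12\epsilon)\rfloor\ge\sqrt r/(24\epsilon)$.

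Fix $t$, and let $f_i=\hat z_t\mathbf 1\{\hat\imath_t=i\}$. The conditional mean $F_{ij}(\mu)=\mathbb E[f_{ij}\mid\mu]$ is a polynomial in $\mu$. Differentiating the probabilities of the vectors $z_\tau$ gives
$$(1-\mu_{ij}^2)\frac{\partial F_{ij}}{\partial\mu_{ij}}=\sum_{\tau\in R_i}\mathbb E\big[f_{ij}(z_{\tau j}-\mu_{ij})\mid\mu\big].$$
Integrate by parts in $\mu_{ij}$, noting that the boundary terms vanish, and sum over $j$. The result is
$$2\,\mathbb E\langle f_i,\mu_i\rangle=\sum_{\tau\in R_i}\mathbb E\langle f_i,z_\tau-\mu_i\rangle.\tag{8}$$

Fix $\tau\in R_i$, and let $f_i'$ come from a run in which trader $\tau$ uses a fresh draw with mean $\mu_i$. Put
$$U=\langle f_i,z_\tau-\mu_i\rangle,\qquad U'=\langle f_i',z_\tau-\mu_i\rangle.$$
These variables have $(\epsilon,\delta)$-close distributions and absolute value at most $2r$. Given $\mu$, the vector $f_i'$ is independent of $z_\tau$. Hence $\mathbb EU'=0$ and $\mathbb E|U'|\le\sqrt r\Pr[\hat\imath_t=i]$. Integrating the privacy inequalities over the positive and negative tails gives
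$$\mathbb EU\le\mathbb EU'+(e^\epsilon-1)\mathbb E|U'|+4\delta r\le2\epsilon\sqrt r\Pr[\hat\imath_t=i]+4\delta r.$$
Substitute this in (8) and sum over $i$. Since $2k\le g/\alpha^2$, the assumption on $\delta$ gives
$$\kappa_t\le\ell\left(\frac\epsilon{\sqrt r}+2\delta k\right)\le\frac{2\ell\epsilon}{\sqrt r}\le\frac16.$$
Again (6) holds, and (7) proves (b). ∎

Part (a) needs privacy only for fixed streams. The traders react only to the sequence of top-priced securities, and the probability of any such sequence equals its probability under the fixed stream of trades that it induces.

### 4.2 Tracking the noiseless prices

One might also want posted prices to stay near $\nabla C(\sum_{\tau<t}x_\tau)$. For a fixed LMSR, this requirement brings back a polynomial dependence on $d$. The proof, in the appendix, is a reconstruction attack in the style of Dwork and Yekhanin (2008).

**Proposition 1.** *For every power of two $n\ge512$, there is a market with $2n+1$ securities and $n+1$ outcomes with the following property. Suppose that a market maker is $(1,0.1)$-differentially private. Suppose also that, on each fixed stream of $10n^2+4n$ trades, with probability at least $0.9$ all its prices stay within $1/4$ of the noiseless prices of the LMSR with liquidity $b$. Then $b>\sqrt n/40$.*

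## 5 Discussion

Once a small fee is allowed, exponentially many securities are no financial obstacle to privacy. Up to factors logarithmic in the non-private subsidy and the inverse spread, the worst-case overhead of pure privacy is $(\log d)/\epsilon$. For the LMSR under approximate privacy, the worst-case dependence on $d$ is $\sqrt{\log d}$.

As in earlier private markets, the operator is trusted, the number and timing of trades are public, and the guarantee covers one trade of at most one share. Our mechanism also gradually discounts old trades, because replacement liquidity enters at the initial state.

Several questions remain. The factors of $L$ come from the dyadic schedule, and we do not know whether any of them are necessary. The sampler in Lemma 5 is not known to be efficient; the techniques of Zou (2026) may help for the LMSR. Our other procedures manipulate $d$-dimensional vectors, so exponentially large markets need further structure to run quickly. We also do not know whether the factor $\sqrt{\log d}$ is attainable for every smooth cost function. Finally, our lower bounds concern particular markets, and structured families such as interval securities may admit a smaller overhead.

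## Appendix

### A.1 Omitted Proofs from Section 3

*Proof of Lemma 1.* The function $R(x)=f(q+x)-f(q)-\langle g,x\rangle$ is convex and nonnegative, with $R(0)=0$. On the unit ball, $R(x)\le R(x)+R(-x)\le a$, and convexity improves this to $a\|x\|_1$. If $\|x\|_1\le k$ with $k\ge1$, the sequence $R(jx/k)$ for $j=0,\dots,k$ has first increment at most $a$ and second differences at most $a$. Thus $R(x)\le ak(k+1)/2\le ak^2$. ∎

*Proof of Lemma 2.* Let $\bar p_t$ be the expected price vector after the fixed trades $x_1,\dots,x_{t-1}$. The spread and loss bounds imply that every finite sequence of trades satisfies
$$\sigma\Big(\sum_{t\le T}x_t\Big)\le B+\alpha T+\sum_{t\le T}\langle\bar p_t,x_t\rangle.\tag{9}$$

A *walk* is a finite binary tree whose internal nodes are labeled by vectors in the $\ell_1$ unit ball. Starting at the root, a fair coin at each node labeled $x$ selects a step $+x$ or $-x$ and the corresponding child. Let $S$ be the sum of the steps on reaching a leaf, and let $\tau$ be their number. Each step has conditional mean zero, so averaging (9) gives $\mathbb E[\sigma(S)-\alpha\tau]\le B$.

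Define
$$C(q)=\sup_{\text{walks}}\mathbb E[\sigma(q+S)-\alpha\tau].$$
This is a supremum of convex functions. The empty walk gives $C\ge\sigma$, and subadditivity of $\sigma$ gives $C\le\sigma+B$. Joining nearly optimal walks for $q+x$ and $q-x$ under a root labeled $x$ shows that
$$C(q)\ge\tfrac12\big(C(q+x)+C(q-x)\big)-\alpha.$$
Hence $C$ has width $2\alpha$. ∎

*Proof of Corollary 1.* Use the prices $\bar p_t$ from the previous proof. Given $u\in\mathcal P$, repeatedly trade the first $v\in V$ with $\langle v,u-\bar p_t\rangle>2\alpha$, stopping when there is none. By (9), at most $B/\alpha$ trades occur, so there are at most $(2d+1)^{B/\alpha}$ possible sequences. Two beliefs that produce the same sequence are both within $2\alpha$ of the final prices in $\ell_\infty$ norm, and so within $4\alpha$ of each other.

Choose one belief for each sequence that occurs, and regard these vectors as the payoffs of a finite set of outcomes. Apply Theorem 2(a) to the LMSR on these outcomes, with $B_1\le(B/\alpha)\ln(2d+1)$. Its prices lie in $\mathcal P$. Finally, raise the fee by $4\alpha$. On each trade, this covers the difference between the payout under $\rho(\omega)$ and the payout under its representative. ∎

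In the next two proofs, $\phi=\phi_s$, and $\bar\pi=\sum_{v\in V}\pi(v)v$ denotes the mean of a distribution $\pi$ on $V$. Every vector in the $\ell_1$ unit ball is such a mean.

*Proof of Lemma 6.* The procedure sparsifies by sampling vertices, a device also used by González, Guzmán, and Paquette (2024). Let $\pi$ minimize
$$\phi(X-m\bar\pi)+\frac{am}\Lambda\,\mathrm{KL}(\pi\,\|\,\mathrm{uniform}),$$
and let $Y$ be the sum of $m$ independent draws from $\pi$.

Comparing with a distribution of mean $X/m$ gives $\phi(X-m\bar\pi)\le am$. The function $\phi$ is $2a$-smooth, and each centered draw has mean zero and norm at most $2$. Each draw therefore adds at most $4a$ to the expected value of $\phi$. Thus $\mathbb E\phi(X-Y)\le5am$.

For privacy, let $g=\nabla\phi(X-m\bar\pi)$. The optimality conditions give $\pi(v)\propto\exp(\Lambda\langle g,v\rangle/a)$. Define $\pi'$ and $g'$ in the same way from $X'$, where $\|X-X'\|_1\le2/h$. Put $G=\|g-g'\|_\infty$ and
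$$D=\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)=\frac\Lambda a\langle g-g',\bar\pi-\bar\pi'\rangle.$$
A convex $2a$-smooth function satisfies $\|\nabla\phi(e)-\nabla\phi(e')\|_\infty^2\le2a\langle\nabla\phi(e)-\nabla\phi(e'),e-e'\rangle$ (Nesterov, 2018, Theorem 2.1.5). Taking $e=X-m\bar\pi$ and $e'=X'-m\bar\pi'$ gives
$$\frac{G^2}{2a}+\frac{amD}\Lambda\le\frac{2G}h.$$
It follows that $G\le4a/h$. Maximizing $2G/h-G^2/(2a)$ over $G$ also gives $mD\le2\Lambda/h^2$.

Let $\zeta=\ln(\pi/\pi')$. Then $|\zeta|\le2\Lambda G/a\le8\Lambda/h\le1/\lambda\le1$. Moreover $\mathbb E_\pi\zeta\le D$, and
$$D=\mathbb E_\pi[\zeta(1-e^{-\zeta})]\ge\tfrac12\mathbb E_\pi\zeta^2.$$
Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain $\mathbb E_\pi e^{\lambda\zeta}\le e^{3\lambda^2D}$. Over $m$ draws, the moment is at most $e^{3\lambda^2mD}\le e^{6\lambda^2\Lambda/h^2}$. ∎

*Proof of Lemma 7.* We use a form of private multiplicative weights that only selects outcomes, as in Fitzsimons (2026), with the selection distribution centered at the market state. Let $K=\lceil\Lambda/a^2\rceil$, and let $\pi_1$ be uniform on $V$. For $k=1,\dots,K$, put $e_k=X-m\bar\pi_k$, and independently draw two outcomes $\omega_k^\pm$ with probabilities proportional to $\exp(a\langle s\pm e_k,\rho(\omega)\rangle)$. Set
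$$g_k=\rho(\omega_k^+)-\rho(\omega_k^-),\qquad\pi_{k+1}(v)\propto\pi_k(v)\,e^{a\langle g_k,v\rangle}.$$
Return $Y=\frac mK\sum_{k\le K}\bar\pi_k$.

The gains $\langle g_k,v\rangle$ lie in $[-2,2]$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) therefore gives, on every sample path,
$$\sum_{k\le K}\langle g_k,X/m-\bar\pi_k\rangle\le\frac\Lambda a+2aK\le3aK.$$
The conditional mean of $g_k$ is $\nabla\phi(e_k)$, and convexity gives $\phi(e_k)\le\langle\nabla\phi(e_k),e_k\rangle$. Hence
$$\mathbb E\phi(X-Y)\le\frac1K\sum_{k\le K}\mathbb E\phi(e_k)\le3am.$$

Given the earlier draws, $\pi_k$ does not depend on $X$. Changing $X$ by $2/h$ thus changes the log probability of each draw by at most $4a/h$. By (M1) and (M2), the moment is at most $\exp(32\lambda^2Ka^2/h^2)$. The claim follows because $Ka^2\le\Lambda+1\le2\Lambda$. ∎

### A.2 Omitted Proof from Section 4

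*Proof of Proposition 1.* Let $H$ be an $n\times n$ Hadamard matrix. The outcomes are $0,1,\dots,n$, and each has a security that pays $1$ in that outcome and $0$ otherwise. There are also securities $A_1,\dots,A_n$, where $A_i$ pays $H_{ji}$ in outcome $j\ge1$ and pays $0$ in outcome $0$. Suppose that $b\le\sqrt n/40$.

Draw $z\in\{\pm1\}^n$ uniformly, and let trader $i\le n$ buy $z_i$ shares of $A_i$. The remaining trades do not depend on $z$ and are made one share at a time. First buy $3n$ shares of outcome $0$. Then, for each $j\ge1$ in turn, buy $5n$ shares of outcome $j$ and sell them again.

After $c$ of the purchases for outcome $j$, its noiseless price has log odds
$$\frac{(Hz)_j+c-3n}b-\ln(1+\eta),\qquad\text{where }0\le\eta\le ne^{-2n/b}\le1.$$
The price is below $1/4$ when $(Hz)_j+c-3n\le-2b$, as it is at $c=0$. It is above $3/4$ when $(Hz)_j+c-3n\ge2b$, as it is at $c=5n$. When tracking succeeds, the first $c$ at which the posted price reaches $1/2$ therefore determines $(Hz)_j$ to within $2b+1\le\sqrt n/10$.

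Applying $H^{-1}$ to these estimates gives $\hat z$ with $\|\hat z-z\|_2^2\le n/100$, so the signs of $\hat z$ recover at least $99\%$ of the entries of $z$. The expected fraction recovered is thus at least $0.89$. But $(1,0.1)$-differential privacy allows each uniform sign to be guessed with probability at most $(e+0.1)/(e+1)<0.76$, a contradiction. ∎
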